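# Counting equations suffices for tensors with generically structured matrix factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Comon, Sørensen and Tsigaridas proposed to decompose a tensor whose factor matrices lie in known linear spaces by solving one linear system and computing rank-1 approximations. Their conditions compare the numbers of equations and unknowns. We ask whether this count is right for structures with no special features. The data are exact, and the Khatri-Rao product of the remaining factors is assumed to have full column rank $R\ge2$.

For any number of generic structures, of dimensions $\omega_\mu$ on modes of sizes $K_\mu$, and generic factors in them, we prove that $\prod\omega_\mu-1\le R(\prod K_\mu-R)$ suffices to recover all rank-1 terms. The terms must be read column by column, because the linearized coefficients can remain undetermined. For arbitrary structures we give a necessary condition of Hall type for the method to succeed, which becomes sufficient after a generic change of basis in each column. For two generic structures we decide success for all values of the parameters. In particular, the count is then also necessary whenever $\omega_\mu-1\le(R-2)(K_\mu-1)$ for $\mu=1,2$.

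**Key words:** canonical decomposition, structured factor, Khatri-Rao product, Rado's theorem, subspace quiver.

## 1 Motivation

Suppose that $m$ factor matrices of a tensor, of sizes $K_\mu\times R$, belong to known linear spaces of dimensions $\omega_\mu$. The method of [1] treats the products of their coefficients as new unknowns and solves a linear system. Put $n=\prod K_\mu$ and $\omega=\prod\omega_\mu$. Up to scale, the system has no more unknowns than equations when

$$\omega-1\le R(n-R).\tag{1}$$

This is the rank condition of Propositions 8, 9 and 12 in [1], whose concluding remarks describe such conditions as mainly necessary.

Later work has concentrated on particular patterns, such as banded, Toeplitz, circulant and block-Hankel factors [2, 3, 4, 5]. The generic uniqueness theory of [6] treats columns with separate parameters, whereas a linear structure ties the columns together. Without structure, the linearization of [7] is proved to work for generic $I\times J\times K$ tensors with $R\le K$ and $R\le(I-1)(J-2)/2$ [8].

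None of these works says what happens for a *typical* linear structure. **Is the number of parameters then all that matters?** The question is relevant whenever the structure can be chosen, as with a linear precoder. It does not follow from the count. For $m\ge2$ the system is built from Kronecker products, its two sides depend on the same data, and it can be rank deficient even for generic structures (Section 6.1).

We show that such deficiencies never harm the decomposition: for generic structures, (1) is sufficient at every order (Proposition 6). This follows from an exact formula for arbitrary structures with generic bases in their columns (Proposition 5). For two generic structures, Lemma 9 and Proposition 10 give a necessary and sufficient condition. To my knowledge, Propositions 5–7, 10 and 11 are new.

Several tools are borrowed. Lemma 3 is Rado's theorem [9]. Lemma 4 is a leading-term argument familiar from rank extractors [10], and its use here is in the spirit of transversality theorems for non-transitive group actions [11]. Lemmas 8 and 9 follow the theory of general quiver representations [12, 13]; a parallel computation for the Kronecker quiver appears in [14]. Everything except Rado's theorem and standard dimension theory is proved below.

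## 2 Notation

We work over $\mathbb C$, and *generic* means outside a proper Zariski closed set. Our criteria concern generic ranks of polynomial matrices, so they also hold over $\mathbb R$. We write $x_+=\max(x,0)$ and denote the Khatri-Rao product by $\odot$.

Grouping the $m$ structured modes gives the unfolding

$$T=FC^{\mathsf T},\qquad F=A^{(1)}\odot\cdots\odot A^{(m)}=[f_1,\dots,f_R],\tag{2}$$

where $C$ is the Khatri-Rao product of the other factors. **Throughout, $2\le R\le n$, the matrix $C$ has rank $R$, and no $f_r$ is zero.** Hence $T$ and $F$ have the same column space $\mathcal U$.

The factor $A^{(\mu)}$ lies in a known space $\mathcal A_\mu$ with basis $A^{(\mu)}(\ell)$, $1\le\ell\le\omega_\mu$. Collect the $r$th columns of the basis matrices in a $K_\mu\times\omega_\mu$ matrix $P_r^{(\mu)}$. The $r$th column of $A^{(\mu)}$ is then $P^{(\mu)}_r\alpha^{(\mu)}$, where $\alpha^{(\mu)}$ is the coefficient vector. The *generic model* is the one in which all $P_r^{(\mu)}$ and $\alpha^{(\mu)}$ are generic.

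We use the following spaces of $n\times R$ matrices:

- $\mathcal W$ is the span of all Khatri-Rao products of matrices from $\mathcal A_1,\dots,\mathcal A_m$.
- $\mathcal D=\{F\Lambda:\Lambda\text{ diagonal}\}$, and $\mathcal V=\mathcal W+\mathcal D$.
- $\mathcal U^R$ consists of the matrices with all columns in $\mathcal U$.
- $\mathcal H_S$ consists of the matrices whose columns outside $S\subseteq\{1,\dots,R\}$ vanish.

Finally, put $w(S)=\dim(\mathcal V\cap\mathcal H_S)$ and $c=Rn-\dim\mathcal V$.

## 3 The linear system

Let the columns of $U$ be a basis of $\mathcal U$, obtained for instance from the SVD of $T$. The system of [1], in the unknowns $N$ and $X$, is

$$UN=\sum_{\ell_1,\dots,\ell_m}X_{\ell_1\dots\ell_m}\,A^{(1)}(\ell_1)\odot\cdots\odot A^{(m)}(\ell_m).\tag{3}$$

**Definition 1.** *System (3) **separates** if $F$ has rank $R$ and every solution satisfies $UN\in\mathcal D$.*

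**Lemma 2.** *If (3) separates, the rank-1 terms are obtained from a generic solution of (3), one further linear solve, and rank-1 factorizations of the resulting columns. Every structured decomposition with $R$ terms has these same terms.*

*Proof.* Some solution has $UN=F$, so a generic one has $UN=F\Lambda$ with $\Lambda$ diagonal and invertible. Solving $T=(UN)\tilde C^{\mathsf T}$ gives $\tilde C=C\Lambda^{-1}$. The columns of $UN$ and $\tilde C$ are rank-1 tensors and give the terms.

If $T=F'C'^{\mathsf T}$ is another structured decomposition, then $F'\in\mathcal W$ has column space $\mathcal U$. Thus $F'=F\Lambda'$ with $\Lambda'$ diagonal and invertible, and $C'=C\Lambda'^{-1}$. ∎

Suppose that $F$ has rank $R$. Since $\mathcal D\subseteq\mathcal U^R$, we have $\mathcal V\cap\mathcal U^R=(\mathcal W\cap\mathcal U^R)+\mathcal D$. So (3) separates exactly when the following *excess* is zero:

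$$e=\dim(\mathcal V\cap\mathcal U^R)-R=\dim\mathcal V+R(R-1)-\dim(\mathcal V+\mathcal U^R).\tag{4}$$

Two lemmas will let us compute it. The first is recalled without proof.

**Lemma 3** (Rado, defect form [9]). *Let $E_1,\dots,E_p$ be subspaces of a finite-dimensional space. The largest dimension spanned by vectors $y_i\in E_i$, $1\le i\le p$, is $\min_{S}\big(\dim\sum_{i\in S}E_i+p-|S|\big)$.*

**Lemma 4.** *Let $L\subseteq\mathbb C^n$ be the column space of an $n\times k$ matrix $M$, $k\le n$, whose $k\times k$ minors are all nonzero. Let $\Delta(\tau)=\operatorname{diag}(\tau^{h_1},\dots,\tau^{h_n})$ with distinct integers $h_i\ge0$. For every subspace $Y\subseteq\mathbb C^n$ there is $\tau\ne0$ with*
$$\dim(Y+\Delta(\tau)L)=\min(n,\dim Y+k).$$

*Proof.* By enlarging or shrinking $Y$, we may assume $Y=\ker Z$ with $Z$ of size $k\times n$ and rank $k$. The Cauchy–Binet formula gives
$$\det(Z\Delta(\tau)M)=\sum_{|S|=k}\det Z_S\,\det M_S\;\tau^{\sum_{i\in S}h_i}.$$
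Scan the columns of $Z$ by increasing $h_i$, keeping each one that is independent of those already kept. The $p$th column kept comes no later than the $p$th column of any other column basis. The set kept is therefore the unique minimizer of the exponent among the sets with $\det Z_S\ne0$. Its term cannot cancel, so the determinant is a nonzero polynomial. ∎

## 4 Any number of structured factors

A *twist* is a family of invertible matrices $g_r^{(\mu)}$, acting by $P_r^{(\mu)}\mapsto g_r^{(\mu)}P_r^{(\mu)}$. It changes the basis in each column of each structure, and of each factor with it. On $\mathcal W$ and $\mathcal D$ it multiplies column $r$ by $G_r=\bigotimes_\mu g_r^{(\mu)}$, so it preserves every $w(S)$.

**Proposition 5.** *Let the structures and the factors be arbitrary. If $F$ has rank $R$, then*

$$e\ \ge\ \max_{S\subseteq\{1,\dots,R\}}\big(w(S)-|S|(n-R+1)\big).\tag{5}$$

*After a generic twist, $F$ has rank $R$ and equality holds. Hence the conditions $w(S)\le|S|(n-R+1)$ for all $S$ are necessary for separation, and are sufficient after a generic twist.*

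*Proof.* Denote the right side of (5) by $e_0$. For subspaces $L_r\subseteq\mathcal H_{\{r\}}\cong\mathbb C^n$ of dimension at most $R-1$, put
$$d(L_1,\dots,L_R)=\dim(\mathcal V+L_1+\dots+L_R).$$
Apply Lemma 3 modulo $\mathcal V$, with $R-1$ copies of each $\mathcal H_{\{r\}}$. The image of $\mathcal H_S$ has dimension $|S|n-w(S)$, so the maximum of $d$ is
$$d_{\max}=\dim\mathcal V+R(R-1)-e_0.$$

After a twist, $\mathcal U$ is spanned by the vectors $G_sf_s$. Multiplying column $r$ by $G_r^{-1}$ shows that the twisted value of $\dim(\mathcal V+\mathcal U^R)$ is $d(L_1,\dots,L_R)$, where
$$L_r=\operatorname{span}\{G_r^{-1}G_sf_s:\ s\ne r\}.$$
With (4), this proves (5). The twisted value is the rank of a matrix depending regularly on the twist. It therefore remains to find one twist attaining $d_{\max}$.

For each $r$ and $\mu$, choose a basis of $\mathbb C^{K_\mu}$ that starts with the $r$th column of $A^{(\mu)}$. Call the resulting product basis of $\mathbb C^n$ the *$r$th basis*. Its first vector is $f_r$.

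With $G_r$ fixed, the vectors $G_r^{-1}G_sf_s$, $s\ne r$, can be any nonzero rank-1 tensors, in particular any elements of the $r$th basis. So each maximal minor of their coordinate matrix in that basis is a nonzero function of the twist. The group of twists is irreducible, so some twist $g^0$ makes all these minors nonzero for all $r$. Let $L_r^0$ be its subspaces. The same reasoning shows that a generic twist gives $F$ rank $R$.

In the basis of $\mathbb C^{K_\mu}$ chosen for $r$, define
$$t_r^{(\mu)}=\operatorname{diag}(1,\tau_r^{p_\mu},\tau_r^{2p_\mu},\dots),\qquad p_\mu=K_1\cdots K_{\mu-1}.$$
Then $\Delta_r(\tau_r)=\bigotimes_\mu t_r^{(\mu)}$ fixes $f_r$. In the $r$th basis it is diagonal, with the distinct exponents $0,\dots,n-1$.

Consider the twist $g_r^{(\mu)}=g_r^{0,(\mu)}(t_r^{(\mu)})^{-1}$. Every vector $G_sf_s$ is the same as for $g^0$. Hence its subspaces are
$$L_r=\Delta_r(\tau_r)L_r^0,$$
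and they can be moved independently of one another.

Now start from arbitrary subspaces attaining $d_{\max}$, and replace them one at a time. With the others fixed, $d$ equals a constant plus $\dim(Y+L_r)$, where
$$Y=\mathcal H_{\{r\}}\cap\Big(\mathcal V+\sum_{s\ne r}L_s\Big).$$
By Lemma 4, some $\Delta_r(\tau_r)L_r^0$ maximizes this quantity, so the replacement does not decrease $d$. After $R$ replacements we have a twist attaining $d_{\max}$. ∎

For generic structures, symmetry reduces these conditions to a single one.

**Proposition 6.** *In the generic model, for any $m\ge1$, the matrix $F$ has rank $R$ and*

$$e=\big(R(R-1)-c\big)_+.\tag{6}$$

*The solution space of (3) has dimension $\omega+R^2-Rn+(c-R^2+R)_+$. If (1) holds, then (3) separates.*

*Proof.* Let $\Omega$ be the set of parameters for which no $f_r$ vanishes and every projection of $\mathcal V$ onto a space $\mathcal H_S$ has its largest possible dimension. It is open, dense, and invariant under twists and permutations of the columns.

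On $\Omega$, the number $w(S)$ is $\dim\mathcal V$ minus the dimension of the projection onto the complementary columns. It is thus a constant $w_s$ depending only on $s=|S|$. By Proposition 5, $\dim(\mathcal V+\mathcal U^R)$ is at most $d_{\max}$ on $\Omega$ and attains this value. So equality holds in (5) generically, and $F$ generically has rank $R$.

The spaces $\mathcal V\cap\mathcal H_S$ and $\mathcal V\cap\mathcal H_{S'}$ lie in $\mathcal V\cap\mathcal H_{S\cup S'}$ and meet in $\mathcal V\cap\mathcal H_{S\cap S'}$. Hence $w_{s-1}+w_{s+1}\ge2w_s$. By this convexity, the maximum in (5) occurs at $s=0$ or $s=R$. Since $w_0=0$ and $w_R=Rn-c$, we obtain (6).

System (3) has $\omega+R^2$ unknowns and rank $\dim(\mathcal W+\mathcal U^R)=\dim(\mathcal V+\mathcal U^R)$. By (4) and (6), this rank is $Rn-(c-R^2+R)_+$.

Finally, $F\in\mathcal W\cap\mathcal D$ gives $\dim\mathcal V\le\omega+R-1$. Under (1), it follows that $c\ge R(R-1)$. ∎

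**Remark 1.** Condition (1) is nearly necessary at every order when each $K_\mu$ divides $\omega_\mu$. Tile the index set of $X$ by boxes of size $K_1\times\dots\times K_m$. Taking the $P_r^{(\mu)}$ to be coordinate projections onto as many distinct boxes as possible shows that generically $\dim\mathcal W=\min(\omega,Rn)$. Separation then requires $\omega\le R(n-R)+R$, which is within $R-1$ of (1).

Repeated factors, which [1, Section 6] handles by iterative refinement, can be built into the linear system.

**Proposition 7.** *Suppose that $A^{(\mu)}$ occurs $d_\mu$ times in $F$, and take $X$ in (3) symmetric in the corresponding indices. Then Propositions 5 and 6 hold in the space of partially symmetric tensors, with*
$$n=\prod_\mu\binom{K_\mu+d_\mu-1}{d_\mu},\qquad\omega=\prod_\mu\binom{\omega_\mu+d_\mu-1}{d_\mu}.$$

*Proof.* Use monomial bases in place of product bases. Only two steps change. First, the required minors are nonzero functions because distinct monomials are linearly independent. Second, fix an integer $h>\max d_\mu$. Give each $t_r^{(\mu)}$ first entry $1$, and use $\tau_r^{h},\tau_r^{h^2},\dots$ for the other entries, with no repetition across the modes. Then $\Delta_r$ fixes $f_r$, and its exponents are distinct by uniqueness of expansion in base $h$. ∎

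## 5 Two structured factors

By (6), it remains to compute $c$. We do so for $m=2$. Write $I,J$ for the mode sizes, $a,b$ for the dimensions of the structures, $P_r,Q_r$ for their matrices, and $\alpha,\beta$ for the coefficient vectors. By a change of basis, $\alpha$ and $\beta$ may be any fixed nonzero vectors.

For nonnegative integers $a,I,b,J$, let $\varepsilon(a,I;b,J)$ be the generic codimension of the image of
$$X\longmapsto(P_rXQ_r^{\mathsf T})_{r=1}^R,\qquad X\in\mathbb C^{a\times b}.$$
It is symmetric in the two pairs. Consider the equations

$$P_rX_rQ_r^{\mathsf T}=0,\qquad X_r=X-\lambda_r\alpha\beta^{\mathsf T},\qquad1\le r\le R.\tag{7}$$

The *first system* has $\lambda=0$ and unknown $X$. The *second system* has unknowns $X$ and $\lambda$. Their linear maps have images $\mathcal W$ and $\mathcal V$, so their generic coranks are $\varepsilon$ and $c$.

For either system, the solutions form a vector bundle $\mathcal E$ over the open set of $(P_r,Q_r)_r$ where the rank is maximal. This bundle is irreducible and invariant under permutations of $r$. At its generic point, the integers
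$$\rho=\operatorname{rank}X_r,\qquad j=\operatorname{rank}X_rQ_r^{\mathsf T},\qquad i=\rho-j$$
are therefore independent of $r$. Also $\operatorname{rank}P_rX_r\le i$, because $P_r$ kills the column space of $X_rQ_r^{\mathsf T}$.

**Lemma 8.** *Let $\gamma$ be the codimension of the image of $\mathcal E$ in the space of unknowns. The generic corank of the system is at most $R(I-i)(J-j)-\gamma$. If this corank is positive, then $i<I$ and $j<J$.*

*Proof.* Fix $X_r$ of rank $\rho$. The condition $\operatorname{rank}X_rQ_r^{\mathsf T}=j$ has codimension $i(J-j)$ in $Q_r$. Equation (7) then imposes $jI$ conditions on $P_r$. The total is $IJ-(I-i)(J-j)$ for each $r$.

Let $u$ be the number of unknowns and $k$ the generic dimension of the kernel. Counting $\dim\mathcal E$ through its two projections gives
$$k\le u-\gamma-R\big(IJ-(I-i)(J-j)\big).$$
The corank is $RIJ-u+k$, which proves the bound. The last assertion follows from $j\le J$ and $\gamma\ge0$. ∎

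Put $\theta=\frac12\big(R+\sqrt{(R^2-4R)_+}\big)$, so that $\max(R/2,R-2)\le\theta\le R$.

**Lemma 9.** *The following rules, together with symmetry, compute $\varepsilon=\varepsilon(a,I;b,J)$ for all arguments.*

1. *If $a\le\theta I$ and $b\le\theta J$, then $\varepsilon=(RIJ-ab)_+$.*
2. *If $b\ge RJ$, then $\varepsilon=RJ(I-a)_+$.*
3. *If $b\le RJ$ and $a\le I$, then $\varepsilon=RIJ-ab$.*
4. *If $b\le RJ$ and $a\ge I$, then $\varepsilon=RIJ-ab+\varepsilon(a,a-I;RJ-b,J)$.*

*Proof.* *Rule 1.* Suppose that the first system has both a kernel and a cokernel. Then $\rho\ge1$ and $\gamma\ge(a-\rho)(b-\rho)$. Lemma 8 gives $i<I$, $j<J$ and

$$(a-\rho)(b-\rho)<R(I-i)(J-j).\tag{8}$$

Every $P_r$ has rank at most $i$ on the column space of $X$. For a fixed $\rho$-dimensional subspace, this condition has codimension $j(I-i)$ in each $P_r$. The subspace varies in a Grassmannian of dimension $\rho(a-\rho)$, and it exists for generic $(P_r)$. This and the same argument for the row space give

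$$\rho(a-\rho)\ge Rj(I-i),\qquad\rho(b-\rho)\ge Ri(J-j).\tag{9}$$

Multiplying these and using (8), we get $Rij<\rho^2$. Inequalities (8) and (9) are symmetric in the two modes, so assume $j\ge i$. Then $\sigma=Rj/\rho$ satisfies $\sigma\ge R/2$ and $\sigma(R-\sigma)<R$, whence $\sigma\ge\theta$. Now (9) yields
$$a\ge\rho+\sigma(I-i)=\sigma I+\frac{\rho^2-Rij}{\rho}>\theta I,$$
a contradiction.

*Rules 2 and 3.* Let $Q$ be the $RJ\times b$ matrix stacking the $Q_r$. In rule 2 it has full row rank, so the image is $\bigoplus_r(\operatorname{im}P_r\otimes\mathbb C^J)$. In rule 3, $Q$ and all the $P_r$ are injective, so the kernel is zero.

*Rule 4.* The cokernel is dual to the space of tuples $(Z_r)$ with $\sum_rP_r^{\mathsf T}Z_rQ_r=0$. Choose $P'_r$ of size $(a-I)\times a$ with kernel $\operatorname{im}P_r^{\mathsf T}$. Choose $Q'$ of size $RJ\times(RJ-b)$ whose columns span $\ker Q^{\mathsf T}$, and split it into blocks $Q'_r$ of $J$ rows.

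The map $Z_r\mapsto Y_r=P_r^{\mathsf T}Z_r$ is a bijection onto the matrices with $P'_rY_r=0$. The relation $\sum_rY_rQ_r=0$ says that $Y_r=X'Q_r'^{\mathsf T}$ for a unique $X'$. So $\varepsilon$ is the dimension of
$$\{X':\ P'_rX'Q_r'^{\mathsf T}=0\text{ for all }r\}.$$
This dimension depends only on the subspaces $\ker P'_r$ and $\operatorname{im}Q'$, which are generic. It therefore equals $a(RJ-b)-R(a-I)J+\varepsilon(a,a-I;RJ-b,J)$, as claimed.

*Termination.* If rule 1 does not apply, we may assume $b>\theta J\ge RJ/2$. Then rule 2 or 3 ends the computation, or rule 4 lowers $a+b$. ∎

**Proposition 10.** *In the generic model with two structured factors,*

$$c=\max\big\{\varepsilon(a,I;b,J)-R+1,\ \ \varepsilon(a-1,I-1;b,J),\ \ \varepsilon(a,I;b-1,J-1)\big\}.\tag{10}$$

*System (3) separates if and only if this number is at least $R(R-1)$.*

*Proof.* Since $\dim\mathcal V\le\dim\mathcal W+R-1$, the first term is a lower bound for $c$.

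Let $\mathcal V'\supseteq\mathcal V$ be obtained from $\mathcal W$ by adding $\mathbb C^I\otimes Q_r\beta$ in column $r$, for every $r$. The induced maps $\mathbb C^b/\langle\beta\rangle\to\mathbb C^J/\langle Q_r\beta\rangle$ are generic, so $\mathcal V'$ has codimension $\varepsilon(a,I;b-1,J-1)$. Thus the third term is a lower bound, and by symmetry so is the second.

For the reverse inequality we may assume $c>0$. Consider the second system (7). If every solution has $\lambda_1=\dots=\lambda_R$, then $\mathcal W\cap\mathcal D=\langle F\rangle$, and $c$ equals the first term.

Otherwise $\lambda_1\ne\lambda_2$ at the generic point of $\mathcal E$. The matrices $X_1$ and $X_2$ have the same rank and differ by a nonzero multiple of $\alpha\beta^{\mathsf T}$. Hence $\alpha$ lies in the column space of $X_1$ or $\beta$ lies in its row space. Exchange the two modes if needed, before defining $i$ and $j$, so that $\beta$ lies in the row space $Y'$ of $X_1$.

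Every $X_r$ then has row space $Y'$, and the rows of $X$ lie in $Y'$. Matrices whose rows lie in a $\rho$-dimensional space containing $\beta$ form a set of dimension at most $(\rho-1)(b-\rho)+a\rho$. So $\gamma\ge(a-\rho+1)(b-\rho)$. Lemma 8 gives $i<I$, $j<J$ and
$$c\le R(I-i)(J-j)-(a-\rho+1)(b-\rho).$$

Put $Y=\{Xy:\beta^{\mathsf T}y=0\}$. This space is unchanged when $X$ is replaced by any $X_r$. It has dimension $\rho-1$, because $\beta^{\mathsf T}$ vanishes on $\ker X_r$. Moreover $\dim P_rY\le i$ and $\dim Q_rY'=j$.

For each $r$, project column $r$ onto $(\mathbb C^I/P_rY)\otimes(\mathbb C^J/Q_rY')$. The total target has dimension at least $R(I-i)(J-j)$. The projection kills each $\mathbb C^I\otimes Q_r\beta$, and the image of $\mathcal W$ is a quotient of $(\mathbb C^a/Y)\otimes(\mathbb C^b/Y')$. Therefore
$$\operatorname{codim}\mathcal V'\ge R(I-i)(J-j)-(a-\rho+1)(b-\rho)\ge c,$$
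and $c$ equals the third term. The last assertion follows from (6). ∎

Unless one structure is close to the full matrix space, the answer is simply the count.

**Proposition 11.** *In the generic model with two structured factors, assume $a-1\le\theta(I-1)$ and $b-1\le\theta(J-1)$. Then the following are equivalent:*

- *system (3) separates;*
- *its solution $(N,X)$ is unique up to scale;*
- *$ab-1\le R(IJ-R)$.*

*Proof.* Since $\theta\ge1$, rule 1 applies to all three terms of (10). Put $c_0=RIJ-ab-R+1$. Then
$$c_0-\big(R(I-1)J-(a-1)b\big)=R(J-1)-(b-1)\ge0,$$
and likewise with the modes exchanged. Hence $c=(c_0)_+$.

By Proposition 6, separation is equivalent to $c_0\ge R(R-1)$, which is the count. The same proposition shows that the solution space has dimension $\max(1,ab+R^2-RIJ)$. ∎

When these equivalent conditions hold, $X$ is a multiple of $\alpha\beta^{\mathsf T}$. The single rank-1 approximation proposed in [1] is then justified.

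## 6 Examples

### 6.1 The coefficients can be undetermined

Take any $R\ge2$, with $a=I+1$ and $b=(R-1)J+1$. There are nonzero vectors $p,q$ with $P_1p=0$ and $Q_rq=0$ for all $r\ge2$. So $N=0$, $X=pq^{\mathsf T}$ solves (3).

Yet (1) holds as soon as $(I-R+1)(J-1)\ge R^2+R-1$, for instance when $R=2$ and $I=J=4$. The determination of $X$ in the proof of [1, Proposition 9] thus fails for infinitely many generic models. Proposition 6 shows that the rank-1 terms are still recovered from the columns of $UN$.

### 6.2 Separation without the count

Take $R=2$, $I=J=3$ and $a=b=4$. Lemma 9 gives $\varepsilon(4,3;4,3)=4$ and $\varepsilon(3,2;4,3)=2$, so $c=3$. The system separates although (1) fails. Some restriction on $a$ and $b$ is therefore needed in Proposition 11.

### 6.3 Beyond unstructured uniqueness

Take $I=J=20$, $a=b=60$ and $5\le R\le400$, with $C$ of rank $R$. By Proposition 11, the generic system separates exactly when $10\le R\le390$.

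The unstructured guarantee of [8] covers $R\le171$. For $R\ge363$, a dimension count shows that $\mathcal U$ contains infinitely many non-proportional complex rank-1 matrices. The unconstrained decomposition is then not unique, but the structured one is unique and is found by linear algebra up to $R=390$.

### 6.4 Concluding remarks

For generic structures, the count of [1] guarantees the decomposition at every order, even when it does not determine the coefficients. With two structured factors, the exact boundary of the method is given by (10).

For three or more structured factors, (6) is exact, but no general formula for $c$ is given here. For a fixed special structure such as Toeplitz, Proposition 5 supplies only a necessary condition until the columns are twisted. Sensitivity to noise has not been studied.

## References

[1] P. Comon, M. Sørensen and E. Tsigaridas, "Decomposing tensors with structured matrix factors reduces to rank-1 approximations," report I3S/RR-2009-11, 2009.

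[2] "Computing structured tensor decompositions in polynomial time," HAL record hal-00512587.

[3] M. Sørensen and P. Comon, "Tensor decompositions with banded matrix factors," *Linear Algebra Appl.*, vol. 438, 2013.

[4] J. H. de M. Goulart, M. Boizard, R. Boyer, G. Favier and P. Comon, "Tensor CP decomposition with structured factor matrices: algorithms and performance," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[5] F. Van Eeghem, M. Sørensen and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[6] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[7] N. Johnston, B. Lovitz and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," *FOCS*, 2023.

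[8] J. Dastidar, T. Weicht and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947.

[9] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942; H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, vol. 66, 1969.

[10] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[11] S. J. Sierra, "A general homological Kleiman–Bertini theorem," *Algebra Number Theory*, vol. 3, 2009.

[12] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, 1992.

[13] I. N. Bernstein, I. M. Gelfand and V. A. Ponomarev, "Coxeter functors and Gabriel's theorem," *Russian Math. Surveys*, vol. 28, 1973.

[14] F. Gesmundo, V. Lysikov and V. Steffan, "Quantum max-flow in the bridge graph," *Transformation Groups*, 2024, arXiv:2212.09794.
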